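\documentclass[10pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{pf}{\par\noindent{\bf Proof.}\ }{\par\smallskip\noindent{\bf Q.E.D.}\par\medskip}

\title{Continuous synthesis and smoothness of the Bellman function for semi-quadratic cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study optimal stabilization of control-affine systems with semi-quadratic cost. We assume a nondegenerate linear-quadratic approximation, finite optimal cost, and no escape of nearly optimal trajectories to infinity. Let the data be analytic, or smooth with no singular optimal arcs. We prove that if a continuous choice of trajectories can approach the optimal cost uniformly on the boundary of a bounded domain, then the Bellman function is analytic, respectively smooth, inside the domain. For such data, uniqueness of all optimal controls excludes caustics. Both statements fail for general smooth data. For general smooth data we characterize when smooth feedback is uniformly nearly optimal, and we compute to first order the unavoidable loss of continuous control on small balls.
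\end{abstract}

\section{Introduction}

A stabilizing feedback is often expected to be both regular and cheap. For the semi-quadratic cost
$$
\int_0^\infty \big(\varepsilon(x)+\ip{u}{Q(x)u}\big)\,dt
$$
these demands are compatible near an equilibrium with a good linearization \cite{Lukes}, \cite{Schaft}. Farther away, the Lagrangian manifold that carries the extremals may develop caustics. Nikitin \cite{Nikitin} studies this difficulty for {\it Bellman-regular} problems, in which exactly one optimal extremal starts at each point. His main theorem asserts that the Bellman function $B$ is then $C^\infty$ outside a certain part $Z$ of the caustic and $C^1$ near $Z$. He uses Maslov's canonical operator to smooth the feedback near $Z$.

We weaken the hypothesis of that theorem, strengthen its conclusion, and prove a converse. We keep its assumption on the linearization, and we assume that $B$ is finite and that nearly optimal trajectories do not escape to infinity. The last condition is not stated in \cite{Nikitin}. For a Bellman-regular problem it is equivalent to continuity of $B$, so it holds whenever the conclusion of \cite{Nikitin} does.

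Our main result is Theorem \ref{main}. For smooth data it shows that uniqueness on the {\it boundary} of a bounded open set gives Nikitin's conclusion inside. Suppose in addition that the data are analytic, or that there are no singular optimal arcs. Then uniqueness need not be assumed anywhere. It is enough that continuous families of trajectories issued from the boundary can be made nearly optimal. The set $Z$ is then empty inside, and $B$ is analytic, respectively $C^\infty$, there. For these two classes of data one obtains an alternative. Either the whole Lagrangian manifold is the graph of a smooth gradient, or every continuous control law loses a fixed positive amount somewhere on every large sphere.

Three further results concern general smooth data. Theorem \ref{synthesis} says that smooth stabilizers approach the optimal cost uniformly if and only if every extremal on the Lagrangian manifold is optimal. Theorem \ref{law} gives the exact first-order loss of continuous control on a small ball. Theorems \ref{caustic} and \ref{example} show that in a Bellman-regular problem $\nabla B$ is never H\"older of exponent greater than $1/3$ at a point of $Z$, that the exponent $1/3$ occurs, and that no modulus of continuity is valid for all such problems.

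Several related results are known. The description of the singularities of a value function by multiple minimizers and conjugate points is classical for finite horizon and exit time problems \cite{CS}, \cite{Pignotti}, and the lemmas of Section 3 adapt it. For Hamiltonians that are nondegenerate in the momentum, which here means ${\rm rank}\,g=n$, Fathi \cite{Fathi} proves that $C^1$ solutions are $C^{1,1}$, and singularities are known to propagate globally \cite{CCF}, \cite{CCHW}. Our passage from the boundary to the interior is in the spirit of \cite{CCF}, but it needs no rank condition. Albano, Cannarsa and Scarinci \cite{ACS} pass from $C^{1,1}$ to smoothness or analyticity for subelliptic eikonal equations. In sub-Riemannian geometry without abnormal minimizers, optimal conjugate points are limits of points with several minimizers \cite{RT}; see also \cite{BK}. The second variation argument in Theorem \ref{interior} is Jacobi's, and the role of abnormal arcs in it is explained in \cite{BR}.

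On the side of feedback design, Kunisch and V\'asquez-Varas \cite{KV} obtain, under a Lyapunov-type hypothesis, smooth feedbacks that are nearly optimal uniformly when the value function is $C^1$ or semiconvex, and in $L^p$, $p<\infty$, when it is semiconcave. Examples with no continuous nearly optimal feedback motivate the patchy feedbacks of \cite{AB}. Degree arguments are a familiar obstruction to continuous stabilization \cite{Brockett}. To our knowledge, the deduction of interior analyticity from near-optimality on a boundary, the criterion of Theorem \ref{synthesis} and the formula of Theorem \ref{law} are new.

\section{Preliminaries}

We deal with the system
\begin{equation}\label{system}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
and the cost
$$
J(x,u)=\int_0^\infty L(x,u)\,dt,\qquad L(x,u)=\varepsilon(x)+\ip{u}{Q(x)u}.
$$
The {\it data} $f,g,\varepsilon,Q$ are $C^\infty$. We require $f(0)=0$, $\varepsilon(0)=0$, $\varepsilon(x)>0$ for $x\ne0$, and that $Q(x)$ be symmetric and positive definite. Analytic always means real analytic.

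A {\it process} is a solution $(x,u)$ of (\ref{system}) on $[0,\infty)$ with $u\in L^2_{loc}$, $J<\infty$ and $x(t)\to0$. The Bellman function $B(z)$ is the infimum of $J$ over the processes starting at $z$. The {\it loss} of a process is $J-B(x(0))$, and the process is {\it optimal} if its loss is zero. Concatenation gives $B(x(0))\le\int_0^tL\,ds+B(x(t))$. Hence a tail of a process has no greater loss than the process. Also, an optimal process remains optimal when a tail is replaced by another optimal one.

\begin{definition}
A point is {\rm regular} if exactly one optimal process starts at it. The problem is {\rm Bellman-regular} if every point is regular.
\end{definition}

Our standing assumptions are the following.
\begin{itemize}
\item[(A1)] The pair $(f'(0),g(0))$ is stabilizable and the Hessian $\varepsilon''(0)$ is positive definite.
\item[(A2)] $B$ is finite on $\R^n$.
\item[(A3)] For every compact $K$ there is $\eta>0$ such that all trajectories of processes starting in $K$ with loss at most $\eta$ lie in one bounded set.
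\end{itemize}
Assumption (A1) is the hypothesis of \cite{Nikitin} on the linearization, and (A2) follows from the controllability assumed there. Lemma \ref{escape} below discusses (A3).

On a shell $0<r_1\le|x|\le r_2$ we have $|f+gu|\le CL$. So an arc that crosses the shell, in either direction, costs at least some $c(r_1,r_2)>0$. It follows that a bounded solution on $[0,\infty)$ with finite cost tends to $0$. Indeed, it has $\liminf|x(t)|=0$ and crosses each shell finitely many times.

Put
$$
\mathcal H(x,p,u)=L(x,u)+\ip{p}{f(x)+g(x)u},\qquad \hat u(x,p)=-\tfrac12Q^{-1}(x)g^T(x)p,
$$
and $H(x,p)=\mathcal H(x,p,\hat u(x,p))$. Then
\begin{equation}\label{square}
\mathcal H(x,p,u)=H(x,p)+\ip{u-\hat u(x,p)}{Q(x)(u-\hat u(x,p))}.
\end{equation}
We use the following classical consequence of the stable manifold theorem \cite{Lukes}, \cite{Schaft}. Under (A1) the equation $H(x,\nabla V)=0$ has a $C^\infty$ solution near the origin with $V(0)=0$, $\nabla V(0)=0$ and $V''(0)$ positive definite. This solution is analytic if the data are.

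Fix $r_0>0$ such that $V$ is defined near $\{|x|\le2r_0\}$ and positive there for $x\neq0$. Fix $\delta>0$ smaller than $c(r_0,2r_0)$ and than the minimum of $V$ on $\{r_0\le|x|\le2r_0\}$. Let
$$
N=\{x:\ |x|<2r_0,\ V(x)<\delta\}\subset\{|x|<r_0\}.
$$

\begin{lemma}\label{local}
Under {\rm(A1)}, $B=V$ on $N$. The only optimal process from a point of $N$ is given by the feedback $\hat u(x,\nabla V(x))$, and it stays in $N$.
\end{lemma}

\begin{pf}
This feedback gives $\dot V=-L$, so it produces a process in $N$ of cost $V(x(0))$. By (\ref{square}) with $p=\nabla V$, any other process that stays in $\{|x|<2r_0\}$ costs more. A process that leaves this ball costs at least $c(r_0,2r_0)>\delta$.
\end{pf}

Consider the pairs $(z,u)\in\R^n\times L^2(0,T)$ for which the solution of (\ref{system}) with $x(0)=z$ exists on $[0,T]$ and ends in $N$. For them define
$$
G_T(z,u)=\int_0^TL(x,u)\,dt+V(x(T)).
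$$
The system is affine in $u$, so the implicit function theorem applies to its integral form in $C[0,T]$. It shows that $G_T$ is a $C^\infty$ function on an open set. We always have $B(z)\le G_T(z,u)$, and $G_T(x(0),u)\le J(x,u)$ for every process with $x(T)\in N$. Therefore $B=\inf_{T,u}G_T(\cdot,u)$ is upper semicontinuous.

\begin{lemma}\label{escape}
Assume {\rm(A1)} and {\rm(A2)}. Then {\rm(A3)} holds if the sublevel sets of $B$ are bounded. It also holds if the problem is Bellman-regular and $B$ is continuous.
\end{lemma}

\begin{pf}
In the first case take $\eta=1$ and use $B(x(t))\le J\le\max_KB+1$.

In the second case suppose that (A3) fails. Then there are processes $(x_k,u_k)$ with $x_k(0)\to z$, losses tending to $0$, and $\sup|x_k|\to\infty$. Choose $r>2r_0$ so that the optimal trajectory from $z$ lies in $\{|x|<r\}$. Let $t_k$ be the first time at which $|x_k|=r$. For large $k$ the trajectory $x_k$ avoids $N$ before $t_k$, since otherwise one of its tails would have loss at least $c(r_0,2r_0)-\delta$. The costs are bounded, so $t_k$ and $\|u_k\|_{L^2(0,t_k)}$ are bounded.

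Along a subsequence $t_k\to t_*$, the controls $u_k1_{[0,t_k]}$ converge weakly, and $x_k(\min(t,t_k))$ converges uniformly. The limit is a solution of (\ref{system}) on $[0,t_*]$ from $z$ to the sphere $|x|=r$. Weak lower semicontinuity of the cost and continuity of $B$ give $\int_0^{t_*}L\,dt+B(x(t_*))\le B(z)$. Continuing this arc optimally, we get a second optimal process from $z$, a contradiction.
\end{pf}

For example, the sublevel sets are bounded if $|f+gu|\le C|x|\,L(x,u)$ for $|x|\ge1$ and all $u$, because then $\log|z|\le CB(z)$. From now on (A1)--(A3) are in force.

\section{Lagrange-Pontryagin's manifold and its caustics}

Let $\Phi_t$ be the local flow of
\begin{equation}\label{ham}
\dot x=H_p(x,p),\qquad \dot p=-H_x(x,p).
\end{equation}
Its orbits are called bicharacteristics. The graph $\Lambda_0=\{(y,\nabla V(y)):y\in N\}$ is forward invariant. The Lagrange-Pontryagin's manifold $\Lambda$ consists of the points whose forward orbit enters $\Lambda_0$. We give it the topology and smooth structure defined by the parametrizations
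$$
\Psi_T(y)=\Phi_{-T}(y,\nabla V(y)),\qquad T\ge0,
$$
each defined on an open subset of $N$. It is an immersed Lagrangian manifold on which $H=0$, and it is analytic if the data are. Since we start from the exact local solution $V$, the passage $\delta\to0$ of \cite{Nikitin} is not needed.

A point of $\Lambda$ {\it generates} the process $(x,\hat u(x,p))$ along its forward orbit. Let
$$
M(z)=\{p:\ (z,p)\in\Lambda\mbox{ generates an optimal process}\}.
$$
Let $P:\Lambda\to\R^n$ be the projection $P(x,p)=x$. Denote by $Z$ the set of $z$ such that $(z,p)$ is a critical point of $P$ for some $p\in M(z)$. In \cite{Nikitin} this set is written $P(Cr(B))$.

\begin{lemma}\label{pmp}
Every optimal process $(x,u)$ from $z$ is generated by exactly one point $(z,p_0)\in\Lambda$. If $x(T)\in N$, then
$$
(z,p_0)=\Psi_T(x(T)),\qquad G_T(z,u)=B(z),\qquad \partial_zG_T(z,u)=p_0 .
$$
\end{lemma}

\begin{pf}
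Let $x(T)\in N$. Then $G_T(z,u)=B(z)$, so $u$ minimizes $G_T(z,\cdot)$. Solve the linear equation $\dot p=-\mathcal H_x(x,p,u)$ with $p(T)=\nabla V(x(T))$. Integration by parts gives $\partial_zG_T=p(0)$ and $\partial_uG_T=2Qu+g^Tp$. Hence $u=\hat u(x,p)$, and $(x,p)$ solves (\ref{ham}) on $[0,T]$. After time $T$ apply Lemma \ref{local}. Two points of $\Lambda$ that generate the same trajectory coincide, since both orbits eventually lie in the graph $\Lambda_0$.
\end{pf}

\begin{lemma}\label{compact}
Let $(x_k,u_k)$ be processes with $z_k=x_k(0)\to z$ and losses tending to $0$. Along a subsequence, there is an optimal process $(x,u)$, generated by some $(z,p)$, such that $x_k\to x$ uniformly on $[0,\infty)$ and $u_k\to u$ in $L^2_{loc}$. Moreover $\Psi_T(x_k(T))\to(z,p)$ in $\Lambda$ whenever $x(T)\in N$, and
\begin{equation}\label{lower}
J(x_k,u_k)\ge B(z)+\ip{p}{z_k-z}+o(|z_k-z|).
\end{equation}
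\end{lemma}

\begin{pf}
By upper semicontinuity $\limsup J(x_k,u_k)\le B(z)$, and by (A3) the trajectories lie in a compact set. So $u_k$ is bounded in $L^2(0,\infty)$. Along a subsequence $u_k\to u$ weakly and $x_k\to x$ locally uniformly, where $(x,u)$ solves (\ref{system}). The costs on $[0,T]$ and on $[T,\infty)$ are both lower semicontinuous under this convergence. Thus $J(x,u)\le B(z)$, and $(x,u)$, whose trajectory is bounded, is an optimal process. It follows that both partial costs converge.

Convergence on $[0,T]$ gives $\int_0^T\ip{u_k}{Q(x)u_k}dt\to\int_0^T\ip{u}{Q(x)u}dt$, so $u_k\to u$ strongly. Given $r>0$, choose $T$ such that $|x|<r$ on $[T,\infty)$ and the cost of this tail is less than $c(r,2r)$. Then $|x_k|<2r$ on $[T,\infty)$ for large $k$. This proves uniform convergence.

The claim about $\Psi_T$ follows from Lemma \ref{pmp}. Finally, $G_T$ is $C^1$ near $(z,u)$, so
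$$
J(x_k,u_k)\ge G_T(z_k,u_k)=G_T(z,u_k)+\ip{p}{z_k-z}+o(|z_k-z|).
$$
Since $G_T(z,u_k)\ge B(z)$, we get (\ref{lower}).
\end{pf}

In particular $M(z)\neq\emptyset$ for every $z$. For compact $K$ the set $\{(z,p):z\in K,\ p\in M(z)\}$ is compact in $\Lambda$. Hence $Z$ is closed, and there is a time $T$ at which all optimal trajectories from $K$ are in $N$.

\begin{lemma}\label{diff}
For every compact $K$ there is $C>0$ such that
\begin{equation}\label{semi}
B(z+h)\le B(z)+\ip{p}{h}+C|h|^2\qquad(z\in K,\ p\in M(z),\ |h|\le1/C).
\end{equation}
At every $z$,
\begin{equation}\label{expansion}
B(z+h)=B(z)+\min_{p\in M(z)}\ip{p}{h}+o(|h|).
\end{equation}
Thus $B$ is locally Lipschitz. It is differentiable exactly at the regular points, where $M(z)=\{\nabla B(z)\}$, and it is $C^1$ on every open set of regular points.
\end{lemma}

\begin{pf}
With $T$ as above, the optimal pairs $(z,u)$, $z\in K$, form a compact subset of the domain of $G_T$. So $B(z+h)\le G_T(z+h,u)$ and Taylor's formula give (\ref{semi}). The lower bound in (\ref{expansion}) is (\ref{lower}), applied to optimal processes from an arbitrary sequence $z+h_k\to z$. The remaining claims follow because $M$ is locally bounded and has closed graph.
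\end{pf}

\begin{theorem}\label{caustic}
Let $z$ be regular. If $z\notin Z$, then $B$ is $C^\infty$ near $z$, and analytic near $z$ if the data are analytic. If $z\in Z$ and all points near $z$ are regular, then
$$
\limsup_{y\to z}\frac{|\nabla B(y)-\nabla B(z)|}{|y-z|^{1/3}}>0 .
$$
\end{theorem}

\begin{pf}
Let $\lambda=(z,\nabla B(z))$. By Lemma \ref{compact}, the set $\{y\}\times M(y)$ lies in any prescribed neighborhood of $\lambda$ in $\Lambda$ when $y$ is close to $z$. If $z\notin Z$, then $P$ is a diffeomorphism near $\lambda$. So these $y$ are regular, and $y\mapsto(y,\nabla B(y))$ is the local inverse of $P$. This proves the first claim.

In the second case $y\mapsto(y,\nabla B(y))$ is a continuous injection of a neighborhood of $z$ into $\Lambda$. By invariance of domain it covers a neighborhood of $\lambda$. From (\ref{semi}) we get
$$
\ip{\nabla B(y)-\nabla B(y')}{y-y'}\le2C|y-y'|^2 .
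$$
So every tangent vector $(\xi,\pi)$ to $\Lambda$ near $\lambda$ satisfies $\ip{(2C+1)\xi-\pi}{\xi}\ge|\xi|^2$. Hence $q=(2C+1)x-p$ is a local coordinate on $\Lambda$. Since $\Lambda$ is Lagrangian, $x=\nabla\psi(q)$ for a smooth $\psi$, and the same inequality gives $\psi''\ge0$.

Let $q_0$ correspond to $\lambda$, and let $e\ne0$ satisfy $\psi''(q_0)e=0$. The function $\ip{\psi''(q)e}{e}$ has a minimum at $q_0$, so $\psi'''(q_0)(e,e,\cdot)=0$. Therefore the points $y_s=\nabla\psi(q_0+se)$ satisfy $y_s-z=O(s^3)$, while $\nabla B(y_s)-\nabla B(z)=-se+O(s^3)$.
\end{pf}

Along a process put $A(t)=\partial_x(f+gu)$, evaluated at $(x(t),u(t))$. An arc of the process on an interval of positive length is {\it singular} if on that interval there is a nonzero solution of
\begin{equation}\label{singular}
\dot\pi=-A^T\pi,\qquad g^T\pi=0 .
\end{equation}
The next condition is {\it not} a standing assumption. It is mentioned whenever it is used.
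\begin{itemize}
\item[(A4)] Either the data are analytic, or no optimal process from a nonzero point has a singular arc.
\end{itemize}
Analytic data may have singular optimal arcs. The second alternative holds, for instance, if ${\rm rank}\,g=n$. It also holds for systems $\ddot y=F_0(y,\dot y)+F_1(y,\dot y)u$ with invertible $F_1$, where (\ref{singular}) gives first $\pi_2=0$ and then $\pi_1=0$.

\begin{theorem}\label{interior}
Let $(x,u)$ be optimal, let $\tau>0$, and let $z=x(\tau)\neq0$.
\begin{itemize}
\item[(a)] If $x(0)$ is regular, then $z$ is regular.
\item[(b)] If $z$ is regular and $z\in Z$, then the arc on $[0,\tau]$ is singular and lies in $Z$.
\item[(c)] Under {\rm(A4)}, $z$ is regular and $z\notin Z$.
\end{itemize}
\end{theorem}

\begin{pf}
(a) A second optimal process from $z$ gives, by concatenation, a second one from $x(0)$.

(b) Let $(x,p)$ be the bicharacteristic of the process, and fix $T>\tau$ with $x(T)\in N$. Write $V''$ for $V''(x(T))$. The linearization of (\ref{ham}) can be written as
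\begin{equation}\label{jacobi}
\dot\xi=A\xi+gv,\qquad \dot\pi=-\mathcal H_{xx}\xi-\mathcal H_{xu}v-A^T\pi,\qquad \mathcal H_{ux}\xi+2Qv+g^T\pi=0,
\end{equation}
where the last equation determines $v$. A solution is tangent to $\Lambda$ exactly when $\pi(T)=V''\xi(T)$. By hypothesis there is a nonzero such solution with $\xi(\tau)=0$.

The second differential of $G_T(x(0),\cdot)$ at its minimizer $u$ is the nonnegative form
$$
I(\tilde v)=\ip{V''\tilde\xi(T)}{\tilde\xi(T)}+\int_0^T\Big(\ip{\mathcal H_{xx}\tilde\xi}{\tilde\xi}+2\ip{\mathcal H_{ux}\tilde\xi}{\tilde v}+2\ip{Q\tilde v}{\tilde v}\Big)dt,
$$
where $\tilde\xi$ solves the first equation of (\ref{jacobi}) with input $\tilde v$ and $\tilde\xi(0)=0$. Take $\tilde v=v1_{[\tau,T]}$, so that $\tilde\xi=\xi1_{[\tau,T]}$. By (\ref{jacobi}) the integrand equals $-\frac{d}{dt}\ip{\pi}{\xi}$ on $[\tau,T]$. Hence $I(\tilde v)=0$, and $\tilde v$ minimizes $I$.

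Let $\tilde\pi$ solve the second equation of (\ref{jacobi}) for $(\tilde\xi,\tilde v)$, with $\tilde\pi(T)=V''\tilde\xi(T)$. The gradient of $I/2$ at $\tilde v$ is $\mathcal H_{ux}\tilde\xi+2Q\tilde v+g^T\tilde\pi$, and it vanishes. So $(\tilde\xi,\tilde\pi)$ solves (\ref{jacobi}) on $[0,T]$. It agrees with $(\xi,\pi)$ at $T$, hence everywhere. Thus $\xi=0$ and $v=0$ on $[0,\tau]$. On that interval $\pi$ is a nonzero solution of (\ref{singular}), and $(0,\pi(t))$ is tangent to $\Lambda$. This proves (b).

(c) Note that $x(0)\ne0$. Suppose that $z$ is not regular. Concatenation gives two different bicharacteristics $(x,p)$ and $(\bar x,\bar p)$ in $\Lambda$ with the same trajectory and control on $[0,\tau]$. There $p-\bar p$ is a nonzero solution of (\ref{singular}), which the second alternative of (A4) forbids. If the data are analytic, then $x=\bar x$ for all $t\ge0$, against Lemma \ref{pmp}. So $z$ is regular.

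Suppose that $z\in Z$. By (b) there is again a singular arc, so the data are analytic. Then the function $\xi$ from (b) is analytic and vanishes on $[0,\tau]$. Hence $\xi(T)=0$ and $\pi(T)=V''\xi(T)=0$, although the solution was nonzero.
\end{pf}

\section{Continuous synthesis and Brouwer degree}

The Brouwer degree now takes the place that the canonical operator has in \cite{Nikitin}. We use it to put a given point in the interior of an optimal trajectory, where Theorem \ref{interior} applies.

\begin{definition}
A {\rm continuous synthesis} on a compact set $K$ is a family of processes $(x_y,u_y)$, $y\in K$, such that $x_y(0)=y$ and $(y,t)\mapsto x_y(t)$ is continuous. We put
$$
R(K)=\inf\ \sup_{y\in K}\big(J(x_y,u_y)-B(y)\big),
$$
where the infimum is over all continuous syntheses on $K$, and $R(K)=\infty$ if there are none. For a nonempty bounded open set $U$ we put
$$
R^*(U)=\inf\{R(\partial U'):\ U'\supset U\mbox{ is bounded and open}\}.
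$$
\end{definition}

This notion covers open-loop controls that depend continuously on the initial point. It also covers continuous static, time-varying and dynamic feedback with unique closed-loop solutions. In each case the trajectories must reach the origin asymptotically with finite cost. If all points of $K$ are regular, then by Lemma \ref{compact} the optimal processes form a continuous synthesis, so $R(K)=0$.

\begin{theorem}\label{sweep}
If $R^*(U)=0$, then every $z\in U\setminus\{0\}$ lies on an optimal trajectory that starts on $\partial U$.
\end{theorem}

\begin{pf}
Let $c=c(|z|/2,|z|)$. Choose an open ball $D$ about $0$, of radius less than $|z|/2$, on which $B<c/2$. For $0<\eta<c/2$ take a bounded open $U'\supset U$ and a continuous synthesis on $\partial U'$ with losses at most $\eta$.

Once a trajectory of this synthesis is in $D$, its remaining cost is less than $c$, so it stays in $\{|x|<|z|\}$. The relatively open sets $\{y:x_y(t)\in D\}$, $t\ge0$, cover the compact set $\partial U'$. Hence there is $T$ with $|x_y(T)|<|z|$ for all $y\in\partial U'$.

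Suppose that no trajectory passes through $z$. Follow the maps $y\mapsto x_y(t)$ for $0\le t\le T$, and then contract linearly to $0$. This is a homotopy in $\R^n\setminus\{z\}$ from the inclusion of $\partial U'$ to the constant map $0$. The degree depends only on boundary values and is invariant under such homotopies. So $1=\deg({\rm id},U',z)=\deg(0,U',z)=0$, which is false.

Thus some trajectory passes through $z$. It starts outside $U$, so it meets $\partial U$ earlier. Its tail is a process from $\partial U$ through $z$ with loss at most $\eta$. Let $\eta\to0$ and apply Lemma \ref{compact}. The convergence is uniform on $[0,\infty)$ and $z\neq0$, so the limit trajectory passes through $z$.
\end{pf}

\section{Asymptotically optimal feedback}

We first determine when the optimal feedback can be replaced by a smooth stabilizer at an arbitrarily small extra cost. Neither Bellman regularity nor (A4) is assumed in this section.

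\begin{theorem}\label{synthesis}
Under {\rm(A1)--(A3)} the following are equivalent.
\begin{itemize}
\item[(a)] For every $\eta>0$ there is a $C^\infty$ feedback $w(x)$ that makes the origin globally asymptotically stable and whose cost from every $z\in\R^n$ is at most $B(z)+\eta\min\{1,B(z)\}$.
\item[(b)] $R^*(U)=0$ for every open ball $U$.
\item[(c)] Every point of $\Lambda$ generates an optimal process.
\item[(d)] The feedback $\hat u(z,\nabla B(z))$, defined at the regular points, extends to a continuous map $u_*$ on $\R^n$.
\end{itemize}
\end{theorem}

\begin{pf}
(a)$\Rightarrow$(b). The closed-loop processes form a continuous synthesis on every compact set.

(b)$\Rightarrow$(c). The equilibrium $(0,0)$ generates an optimal process. Let $\lambda$ be any other point of $\Lambda$. Choose a ball $U$ containing the projection of its forward orbit, and choose $T$ with $\Phi_T\lambda=(z,\nabla V(z))\in\Lambda_0$. Then $z\in U\setminus\{0\}$. By Theorem \ref{sweep} and Lemma \ref{pmp}, some $\lambda'\in\Lambda$ over $\partial U$ generates an optimal process and satisfies $\Phi_\tau\lambda'=\Phi_T\lambda$ for some $\tau>0$. If $\tau\le T$, then $\lambda'=\Phi_{T-\tau}\lambda$ would lie over $U$. So $\tau>T$, and $\lambda=\Phi_{\tau-T}\lambda'$ generates a tail of an optimal process.

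(c)$\Rightarrow$(d). Let $p_1,p_2\in M(z)$. Extend the bicharacteristic through $(z,p_1)$ slightly backward. The resulting process is optimal by (c). It remains optimal if, on arrival at $z$, we switch to the process generated by $(z,p_2)$. Optimal controls are continuous by Lemma \ref{pmp}, so $\hat u(z,p_1)=\hat u(z,p_2)$. Call this common value $u_*(z)$. It is continuous because $M$ is locally bounded and has closed graph.

(d)$\Rightarrow$(a). For $j=1,2,\dots$ let $\eta_j$ be given by (A3) for the sphere $|x|=j$, and let $b_j$ be the maximum of $B$ on that sphere. Choose a continuous $\theta:\R^n\to(0,1/2]$ such that
$$
2\theta\le\eta e^{-B}\ \mbox{ on }\R^n,\qquad 2b_j\theta\le\eta_j\ \mbox{ on }\{|x|\ge j\}\ \mbox{ for all }j .
$$
This is possible because locally there are finitely many constraints. The map $u_*$ is smooth on $N$. So a partition of unity gives a smooth $w$, equal to $u_*$ near $0$, with
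$$
\ell:=\ip{w-u_*}{Q(w-u_*)}\le\theta\varepsilon .
$$
By (\ref{square}), $\ip{\nabla B}{f+gw}=\ell-L(x,w)$ at the regular points. They have full measure, because $B$ is locally Lipschitz. The closed-loop flow preserves null sets, so Fubini's theorem gives
$$
B(x(0))-B(x(t))=\int_0^t(L-\ell)\,ds
$$
for almost every initial point whose solution exists on $[0,t]$. By continuity this holds for all such points. Along every closed-loop solution we therefore have
\begin{equation}\label{decay}
L\le-2\dot B,\qquad \ell\le-2\theta\dot B .
\end{equation}

In particular a maximal solution has finite cost and crosses each shell finitely many times. If it is unbounded, then $|x(t)|\to\infty$. Take $j>|x(0)|$ and let $t_0$ be the last time at which $|x|=j$. For any $t>t_0$, the arc on $[t_0,t]$ followed by an optimal process has loss $\int_{t_0}^t\ell\,ds\le\eta_j$, by (\ref{decay}). This contradicts (A3).

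So every solution is bounded, exists for all $t\ge0$, and tends to $0$. Its loss is
$$
\int_0^\infty\ell\,dt\le-\eta\int_0^\infty e^{-B}\dot B\,dt=\eta\big(1-e^{-B(x(0))}\big)\le\eta\min\{1,B(x(0))\}.
$$
The origin is stable because $V$ is a Lyapunov function near it.
\end{pf}

Next we measure the local price of continuity. Let $M\subset\R^n$ be compact and nonempty, and let $M_\sigma$ be its closed $\sigma$-neighborhood. Put
$$
\rho_\sigma(M)=\inf_\mu\ \max_{|h|\le1}\ \max_{q\in M}\ \ip{\mu(h)-q}{h},\qquad \rho(M)=\sup_{\sigma>0}\rho_\sigma(M),
$$
where $\mu$ runs over the continuous maps of the closed unit ball into $M_\sigma$. Clearly $0\le\rho(M)\le{\rm diam}\,M$.

\begin{theorem}\label{law}
Assume {\rm(A1)--(A3)}. Fix $z$, and let $K_r=\{y:|y-z|\le r\}$ and $M=M(z)$. Then
$$
\lim_{r\to0}\frac{R(K_r)}{r}=\rho(M)\ \ge\ \max_{q\in{\rm conv}\,M}{\rm dist}(q,M).
$$
The limit is zero exactly when $M$ is convex. If $M$ is finite, it equals $\min_{p\in M}\max_{q\in M}|p-q|$. For analytic data it is positive at every point that is not regular.
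\end{theorem}

\begin{pf}
Fix a time $T$ at which all optimal trajectories from $z$ are in $N$.

{\it Upper bound.} For $p$ near $M$ let $u_p\in L^2(0,T)$ be the control along the bicharacteristic from $(z,p)$. The functions $G_T(z,u_p)-B(z)$ and $\partial_zG_T(z,u_p)-p$ are continuous in $p$ and vanish on $M$. Given a small $r$, choose $\sigma$ so small that on $M_\sigma$ their norms are at most $r^2$ and $r$, respectively. Let $\mu$ be a continuous map of the unit ball into $M_\sigma$. From $z+rh$ apply $u_{\mu(h)}$ until time $T$, and then the local optimal feedback. This is a continuous synthesis on $K_r$. Its costs are at most $B(z)+r\ip{\mu(h)}{h}+Cr^2$, with $C$ independent of $r$, $h$ and $\mu$. Subtracting (\ref{expansion}) gives
$$
R(K_r)\le r\rho_\sigma(M)+o(r)\le r\rho(M)+o(r).
$$

{\it Lower bound.} For small $r$ take a continuous synthesis on $K_r$ with losses at most $R(K_r)+r^2$. These losses tend to $0$. Let $\mu_r(h)$ be the $p$-component of $\Psi_T(x_{z+rh}(T))$. Apply Lemma \ref{compact} to arbitrary sequences $r_k\to0$, $|h_k|\le1$. It shows that for small $r$ the map $\mu_r$ is defined on the whole unit ball, and hence continuous. It also shows that, uniformly in $h$,
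$$
{\rm dist}(\mu_r(h),M)\to0,\qquad J(x_{z+rh},u_{z+rh})\ge B(z)+r\ip{\mu_r(h)}{h}-o(r).
$$
Together with (\ref{expansion}) this gives $R(K_r)\ge r\rho_\sigma(M)-o(r)$ for each fixed $\sigma$. The formula for the limit follows.

{\it Properties of $\rho$.} Let $q\in{\rm conv}\,M$ and $d={\rm dist}(q,M)>\sigma$. For any admissible $\mu$, Brouwer's fixed point theorem gives $h$ with $h=(\mu(h)-q)/|\mu(h)-q|$. For this $h$,
$$
\max_{q'\in M}\ip{\mu(h)-q'}{h}\ge\ip{\mu(h)-q}{h}=|\mu(h)-q|\ge d-\sigma .
$$
Thus $\rho(M)\ge d$. If $M$ is convex and $\kappa>0$, let $\mu(h)$ be the point of $M$ nearest to $-h/(2\kappa)$. It is continuous in $h$ and minimizes $\ip{q}{h}+\kappa|q|^2$ on $M$. So $\rho(M)\le\kappa\max_M|q|^2$, and $\rho(M)=0$. If $M$ is finite and $\sigma$ is small, every $\mu$ stays within $\sigma$ of a single point of $M$. Comparison with constant maps gives the stated value.

Finally, let the data be analytic, and suppose that $M$ is convex with more than one point. Then some line $s\mapsto p_s$ meets $M$ in a compact segment of positive length. Put $(y_s,q_s)=\Phi_T(z,p_s)$. The functions $q_s-\nabla V(y_s)$ and $G_T(z,u_{p_s})-B(z)$ are analytic near this segment and vanish on it. So they vanish on a longer segment, which then lies in $M$. This is a contradiction.
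\end{pf}

\section{Smoothness of the Bellman function}

We begin with examples showing that controllability cannot replace (A4). As in the branching geodesics of \cite{MR}, the mechanism is an extremal that is singular only up to a certain time.

\begin{theorem}\label{example}
There are controllable problems on $\R^2$ with $C^\infty$ data, satisfying {\rm(A1)--(A3)}, of each of the following kinds.
\begin{itemize}
\item[(a)] The problem is Bellman-regular, $Z\ne\emptyset$, and $\nabla B$ is locally H\"older of exponent $1/3$.
\item[(b)] The problem is Bellman-regular, and at some point $z$ the estimate $|\nabla B(y)-\nabla B(z)|=O(\omega(|y-z|))$ fails. Here $\omega$ is any modulus of continuity given in advance.
\item[(c)] The properties of Theorem \ref{synthesis} hold, but $B$ is not differentiable at any point of a ray.
\end{itemize}
\end{theorem}

\begin{pf}
Take a smooth function $a$ with $0<a\le1$ on $(-\infty,2)$ and $a=0$ on $[2,\infty)$. The system
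$$
\dot x_1=a(x_2)u_1,\qquad \dot x_2=u_2
$$
and its linearization at $0$ are controllable. Let $Q$ be the identity and let $\Gamma=\{x_1=0,\ x_2\ge2\}$. We construct the Bellman function first and then $\varepsilon$.

Fix $0\le s_0<1/2$. Let $\phi$ be smooth and even, with $\phi=0$ on $[-s_0,s_0]$ and $\phi''(p)>0$ for $s_0<|p|\le1/2$. For $|x_1|<\phi'(1/2)$ put
$$
F(p,x_2)=\phi(p)+\int_{x_2}^\infty\Big(1-\sqrt{1-a(s)^2p^2}\Big)ds,\qquad
b(x)=\min_{|p|\le1/2}\big(px_1+F(p,x_2)\big).
$$
The function $b$ is locally Lipschitz and $|b|\le|x_1|/2$. We have $F_{pp}\ge\phi''$, with strict inequality when $x_2<2$. So the minimizers are interior and solve $F_p=-x_1$. Off $\Gamma$ there is only one minimizer $p(x)$, and $F_{pp}>0$ at it. Hence $b$ is smooth off $\Gamma$, with
$$
\partial_1b=p(x),\qquad \partial_2b=\sqrt{1-a(x_2)^2p(x)^2}-1>-\tfrac12 .
$$

Take a smooth $\beta$ with $\beta(s)=s^2$ for $s\le1/2$, $\beta'>0$ for $s>0$, and $\beta'=1$ for $s\ge1$. Let $\chi(x)=\chi_1(x_1/\kappa)\chi_2(x_2)$, with $0<\kappa<\phi'(1/2)$ and smooth $\chi_1,\chi_2$ taking values in $[0,1]$. Here $\chi_1$ is supported in $(-1,1)$ and equals $1$ near $0$, while $\chi_2=0$ for $x_2\le1$ and $\chi_2=1$ for $x_2\ge3/2$. Put
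$$
W=\beta(x_2)+\chi b+(1-\chi)x_1^2 .
$$
This function has bounded sublevel sets. For small $\kappa$ we have, on $\{x_2\ge1\}\setminus\Gamma$,
$$
\partial_2W=1+\chi\,\partial_2b+(b-x_1^2)\,\partial_2\chi>0 .
$$
Off $\Gamma$ define $u_*=-\frac12(a\,\partial_1W,\partial_2W)$. Near $\Gamma$ it equals $-\frac12(ap,\sqrt{1-a^2p^2})$. So it extends continuously to $\Gamma$ with value $(0,-\frac12)$, and $\varepsilon:=|u_*|^2$ equals $1/4$ near $\Gamma$. Thus $\varepsilon$ is smooth. For $x_2\le1$ it equals $a^2x_1^2+(\beta')^2/4$. Hence it is positive off the origin and $\varepsilon''(0)$ is positive definite.

Along any solution of the system, $\dot W=-2\ip{u_*}{u}$ almost everywhere. Off $\Gamma$ this is the chain rule. On the set of times at which $x\in\Gamma$ we have $W=\beta(x_2)$, so $\dot W=u_2$ almost everywhere on that set. Therefore $L+\dot W=|u-u_*|^2$, and $B\ge W$. The feedback $u_*$ has solutions by Peano's theorem. Along them $W$ decreases, so they are bounded and are processes of cost $W(x(0))$. Hence $B=W$, and (A1)--(A3) hold by Lemma \ref{escape}.

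If $s_0>0$, then $\partial_1B$ jumps across $\Gamma$, while property (d) of Theorem \ref{synthesis} holds. This gives (c).

If $s_0=0$, then the minimizer $p(x)$ is unique and continuous on $\Gamma$ as well. So $B\in C^1$ and the problem is Bellman-regular. For small $p$ we have $\partial_1B(-\phi'(p),3)=p$.

Take $\phi=p^4$. Then $B$ is not smooth at $(0,3)$, so $Z\ne\emptyset$ by Theorem \ref{caustic}. Also $F_p(p,x_2)-F_p(p',x_2)\ge(p-p')^3$ for $p>p'$, and $F_p$ is Lipschitz in $x_2$. Hence $|p(x)-p(x')|^3\le C|x-x'|$, which gives (a).

For (b), take $\phi$ so flat that $\omega(\phi'(p))\le p^2$ for small $p>0$. To get it, let $\phi''$ be a sum of even bump functions, positive exactly on $2^{-k-1}<|p|<2^{-k+1}$, $k\ge1$, with coefficients that decrease fast enough.
\end{pf}

We can now state the main result.

\begin{theorem}\label{main}
Let the data be $C^\infty$ and satisfy {\rm(A1)--(A3)}. Let $U$ be a nonempty bounded open set.
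\begin{itemize}
\item[(a)] If every point of $\partial U$ is regular, then every point of $U$ is regular and $B\in C^1(U)\cap C^\infty(U\setminus Z)$. Each point of $U\cap Z$ is reached from $\partial U$ along a singular optimal arc contained in $Z$.
\item[(b)] Assume {\rm(A4)}. If $R^*(U)=0$, in particular if every point of $\partial U$ is regular, then $U\cap Z=\emptyset$ and $B\in C^\infty(U)$. If moreover the data are analytic, then $B$ is analytic on $U$.
\item[(c)] Assume {\rm(A4)}. The following are equivalent:
\begin{itemize}
\item[i.] the problem is Bellman-regular;
\item[ii.] the points that are not regular form a set of finite one-dimensional Hausdorff measure;
\item[iii.] the equivalent properties of Theorem \ref{synthesis} hold;
\item[iv.] $P:\Lambda\to\R^n$ is a diffeomorphism.
\end{itemize}
When they hold, $B$ and the optimal feedback $-\frac12Q^{-1}g^T\nabla B$ are $C^\infty$ on $\R^n$, and analytic if the data are analytic. When they fail, there are a ball $U_0$ and $\gamma>0$ such that $R(\partial U')\ge\gamma$ for every bounded open $U'\supset U_0$.
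\end{itemize}
\end{theorem}

\begin{pf}
By Lemmas \ref{local} and \ref{pmp} the origin is regular and does not belong to $Z$. In both (a) and (b) we have $R^*(U)=0$. So Theorem \ref{sweep} represents every $z\in U\setminus\{0\}$ as $x(\tau)$, $\tau>0$, for an optimal process with $x(0)\in\partial U$.

In case (a), Theorem \ref{interior}(a) shows that $z$ is regular. Lemma \ref{diff} and Theorem \ref{caustic} give the smoothness claims, and Theorem \ref{interior}(b) gives the singular arc. In case (b), Theorem \ref{interior}(c) shows that $z$ is regular and $z\notin Z$, and Theorem \ref{caustic} applies.

It remains to prove (c). The implications iv$\Rightarrow$i$\Rightarrow$ii are immediate. Assume ii. The map $x\mapsto|x|$ is $1$-Lipschitz, so it sends the points that are not regular to a set of finite outer Lebesgue measure. Hence there are arbitrarily large spheres about $0$ consisting of regular points. So $R^*$ vanishes on every ball, which is iii.

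Assume iii. Applying (b) to all balls, we see that $Z=\emptyset$ and that $B$ has the stated smoothness on $\R^n$. In particular $M(z)=\{\nabla B(z)\}$ for all $z$. By Theorem \ref{synthesis}(c), $\Lambda$ contains no points other than the $(z,\nabla B(z))$. Thus $P$ is a bijection without critical points, which is iv. The last assertion is the negation of Theorem \ref{synthesis}(b).
\end{pf}

\end{document}
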